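\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Head}[1]{\begin{center}\textsc{#1}\end{center}}

\begin{document}

\title{The Price of Heterogeneity in Distributed Online Gradient-Free Optimization of Smooth Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how heterogeneity affects dynamic regret when each of $n$ agents observes two function values per round in dimension $m$. The local losses are convex, $1$-smooth and fixed in advance, and their average is $\mu$-strongly convex with $\mu\le1/4$. Zhu et al.\ give a regret bound that is linear in the squared path length $V$, the squared gradient variation $P$, and the cumulative gradient heterogeneity at the optimum $H$. We show that for $V\le P$, on every connected graph of diameter $D$ and for every horizon of at least $\max\{m,D\}$, the minimax regret of the worst agent is
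\[
\Big(D+\frac mn\Big)^2V+\min\Big\{m^2V,\ V^{1/3}\Big(\frac{mH}{n}\Big)^{2/3},\ \frac mn\sqrt{PH},\ \frac{m^2P}{n}\Big\},
\]
up to factors that depend only on $\mu$. The same holds for the regret of the network average if $m\ge nD$, and on paths, rings and square grids. The lower bound covers all randomized algorithms with unlimited messages. The matching algorithm is tuned to $V,P,H$, uses a common random seed, and sends $\min\{m,n\}$ real numbers per message. A variant that does not know $V,P,H$ loses a factor $\mathcal O(\log^4(2m))$.
\end{abstract}

\begin{IEEEkeywords}
Distributed online optimization, bandit feedback, gradient heterogeneity, dynamic regret, minimax lower bound
\end{IEEEkeywords}

\section{Introduction}

In distributed online convex optimization, a network of agents follows the minimizer of a changing average of private losses. Performance is measured by dynamic regret, which is bounded in terms of how much the problem moves. In \cite{sj}, the measure of movement is the path length of the minimizers. The squared path length is used for a single learner in \cite{zyyjz}, and gradient variation enters the analysis of online gradient tracking in \cite{zrzt}.

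When only function values are available, the differences between the agents become a further source of error. The local gradients need not vanish at the global optimum, so their random-direction estimates remain noisy there. This is observed in \cite{tzl}, and the works \cite{mu,zt} remove the noise by variance reduction for static problems. In \cite{cosmo}, a one-step variance calculation shows that a shared direction cancels heterogeneity, whereas independent directions average the sampling noise. For changing losses, Zhu et al.\ \cite{zhu} combine Gaussian finite differences with compressed gradient tracking. Apart from initialization and smoothing terms, their Theorem~1 has the form
\begin{equation}\label{eq:linear}
R_T\le C_VV+C_PP+C_HH,
\end{equation}
where $V$, $P$ and $H$ are the summed squares of the minimizer drift, the local gradient variation, and the heterogeneity at the optimum. The last quantity grows linearly with the horizon $T$ even for a static heterogeneous problem.

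Optimality has been studied in neighboring settings. The work \cite{duchi} gives minimax rates for two-point stochastic optimization, and \cite{he} treats the dynamic regret of one learner with convex losses. Gradient-variation bounds for one two-point learner appear in \cite{chiang}, and their dimension dependence is improved in \cite{yu}. For networks with compression, \cite{yang1} proves lower bounds on static regret, which \cite{yang2} matches up to logarithms with gradient feedback. To our knowledge, no existing lower bound says how much of the term $C_HH$ in \eqref{eq:linear} is unavoidable, or how it interacts with $V$, $P$, $m$ and $n$.

\begin{table}[t]
\centering
\caption{Comparison with related results. The function $\Psi$ is defined in \eqref{eq:Psi}.}
\label{tab:comp}
\begin{tabular}{lllll}
\toprule
Reference&Agents&Feedback&Regret&Result\\
\midrule
\cite{chiang,yu}&$1$&Two values&Static; dynamic in \cite{yu}&Upper bounds in gradient variation\\
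\cite{yang1,yang2}&$n$&Gradient&Static&Tight up to logarithms\\
\cite{zhu}&$n$&Two values&Dynamic&Upper bound \eqref{eq:linear}\\
Corollary~\ref{cor}&$n$&Two values&Dynamic&$\Theta\big((D+m/n)^2V+\Psi\big)$\\
\bottomrule
\end{tabular}
\end{table}

This paper answers that question for the loss class of \cite{zhu}, with the condition number treated as a constant; see Table~\ref{tab:comp}. The answer is given by
\begin{equation}\label{eq:Psi}
\Psi:=\min\Big\{m^2V,\ V^{1/3}\Big(\frac{mH}{n}\Big)^{2/3},\ \frac mn\sqrt{PH},\ \frac{m^2P}{n}\Big\}.
\end{equation}
For $V\le P$ and $T\ge\max\{m,D\}$, the contributions are as follows.
\begin{itemize}
\item Every randomized algorithm has worst-case regret $\Omega((1+m/n)^2V+\Psi)$, even if the function values are exact and the agents pool them instantly. The hard instances hide a common drift behind individual drifts with the same time profile. If the condition number is allowed to be $4$, the regret of the worst agent is also $\Omega(D^2V)$ on every graph.
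\item A Linked-Probe Tracking (\textbf{LPT}) framework matches these bounds with messages of $\min\{m,n\}$ real numbers. It has one option for each entry of \eqref{eq:Psi}. The last two entries are reached by probing each random coordinate at two different times.
\item A variant that does not know $V$, $P$ or $H$ attains the same order up to a factor $\log^4(2m)$, provided that its finite-difference radius is small enough. This factor does not depend on $T$.
\end{itemize}

Section~\ref{sec:pre} specifies the model. Section~\ref{sec:alg} presents the algorithm and its regret, Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\mu$, and $x\asymp y$ if also $y\lesssim x$.

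\section{Preliminaries}\label{sec:pre}

This section describes the losses, the messages and the feedback.

\subsection{Problem Formulation}

The agents are the nodes of a known connected undirected graph with node set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and diameter $D$. In round $t$, agent $i$ has a loss $f_{i,t}:\R^m\to\R$. The global loss is $f_t:=\frac1n\sum_if_{i,t}$, with minimizer $x_t^\star$. All losses are fixed before the algorithm draws its randomness.

\begin{assumption}\label{as:loss}
For $0\le t\le T$, each $f_{i,t}$ is convex and $1$-smooth, and $f_t$ is $\mu$-strongly convex. Moreover, $\nabla f_{i,0}(0)=0$ for all $i$.
\end{assumption}

Smoothness $L$ reduces to smoothness $1$ after dividing the losses by $L$. The last condition only accounts for the initial error: given losses for $t\ge1$, one may put $f_{i,0}:=f_{i,1}-\langle\nabla f_{i,1}(0),\cdot\rangle$.

Following \cite{zhu}, the regularity measures are
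\[
\mathbf v_t:=\|x_{t+1}^\star-x_t^\star\|,\qquad
\mathbf p_t:=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,\qquad
\bar\sigma_t^2:=\frac1n\sum_i\|\nabla f_{i,t}(x_t^\star)\|^2 .
\]

\begin{assumption}\label{as:budget}
For budgets $0<V\le P$ and $H\ge0$,
\[
\sum_{t=0}^{T-1}\mathbf v_t^2\le V,\qquad \sum_{t=0}^{T-1}\mathbf p_t^2\le P,\qquad\sum_{t=1}^{T}\bar\sigma_t^2\le H .
\]
\end{assumption}

A loss sequence that satisfies both assumptions is called \emph{admissible}. Strong convexity gives $\mathbf v_t\le\mathbf p_t/\mu$. Hence the results below extend to $V>P$ after replacing $V$ by $P$.

\begin{definition}[Dynamic Regret]
For decisions $x_{i,t}$ with average $\bar x_t$, let
\[
R_T:=\sum_{t=1}^T\E[f_t(\bar x_t)-f_t(x_t^\star)],\qquad
R_T^{\max}:=\max_i\sum_{t=1}^T\E[f_t(x_{i,t})-f_t(x_t^\star)].
\]
\end{definition}

The theorems of \cite{zhu} concern $R_T$. By convexity, $R_T\le R_T^{\max}$.

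\subsection{Compressed Communication}

In round $t$, each agent chooses its decision, then queries its loss, and then sends a message to its neighbors. Each action is a measurable function of the agent's earlier observations, its received messages, and a common random seed. In particular, $x_{i,t}$ depends only on the seed and on the losses of agents within distance $t-1$ of $i$.

The lower bounds place no restriction on the messages. In the upper bounds, a message is a real vector with at most $k$ nonzero entries, where $1\le k\le m$. The Top-$k$ compressor used in \cite{zhu} transmits such a vector unchanged.

\subsection{Gradient-Free Feedback}

In round $t$, agent $i$ may evaluate $f_{i,t}$ exactly at two points of its choice. This covers the estimator of \cite{zhu}, which is called one-point there and uses the values at $x$ and at a Gaussian perturbation of $x$. Past losses cannot be queried.

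For a radius $v>0$, let $\nabla^vf(x)$ have entries $(f(x+v\mathbf e_j)-f(x))/v$. A \emph{probe} of coordinate $j$ reads one such entry and takes one round. The following facts are immediate from smoothness and direct calculation.

\begin{lemma}\label{lem:probe}
If $f$ is $1$-smooth, then $\|\nabla^vf(x)-\nabla f(x)\|\le\sqrt m\,v/2$. If $j$ is uniform on $\{1,\dots,m\}$ and $M=m\mathbf e_j\mathbf e_j^\top$, then $\E M=I$ and, for every fixed $w$, $\E\|(M-I)w\|^2\le\E\|Mw\|^2=m\|w\|^2$.
\end{lemma}

\section{Linked-Probe Tracking}\label{sec:alg}

This section gives one algorithm with four options and bounds the regret of each.

\subsection{Algorithm Description}

Put
\[
b:=D+\lceil m/k\rceil,\qquad N:=nb,\qquad \tau_0:=b+m/n .
\]
Algorithm~\ref{alg:avg} computes an exact network average within $2b$ rounds.

\begin{algorithm}[ht]
\caption{Sparse Averaging Subroutine}\label{alg:avg}
\begin{algorithmic}[1]
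\State Fix a rooted spanning tree of depth at most $D$. Split the coordinates into $\lceil m/k\rceil$ groups of size at most $k$.
\State In round $D-d+j$, each agent of depth $d\ge1$ sends its parent group $j$ of the sum of the inputs in its subtree.
\State The root divides the total by $n$ and sends one group per round down the tree. Every agent forwards these groups.
\end{algorithmic}
\end{algorithm}

Time is divided into frames of $F=4b$ rounds. In frame $r$ all agents play the same point $z_r$. The first $2b$ rounds are used for sampling and the others for averaging. Each agent groups its sampling rounds into $b$ consecutive pairs, called \emph{slots}. There are $N$ slots, and $i(\ell)$ denotes the owner of slot $\ell$.

For every $r$, slot $\ell$ draws a uniform coordinate $j_{\ell,r}$ and a fair coin. The coin labels the slot's two rounds in frame $r$ as $t_{\ell,r}$ and $t'_{\ell,r}$, in random order. All draws are independent, except that in Option~I the $n$ slots occupying the same pair of rounds use the same draws. Define
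\[
M_{\ell,r}:=m\mathbf e_{j_{\ell,r}}\mathbf e_{j_{\ell,r}}^\top,\qquad
A_{\ell,r}:=\nabla^vf_{i(\ell),t_{\ell,r}}(z_r),\qquad
A'_{\ell,r}:=\nabla^vf_{i(\ell),t'_{\ell,r}}(z_r),\qquad A'_{\ell,0}:=0 .
\]
The slot probes $j_{\ell,r}$ in round $t_{\ell,r}$ and the \emph{next} coordinate $j_{\ell,r+1}$ in round $t'_{\ell,r}$. After sampling in frame $r$, it therefore knows both $M_{\ell,r}A_{\ell,r}$ and $M_{\ell,r}A'_{\ell,r-1}$.

\begin{algorithm}[ht]
\caption{\textbf{LPT} Framework (Options I--IV)}\label{alg:lpt}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $z_0=z_1=g_0=0$ and $h_{i,0}=0$; parameters $\beta,\eta$ from Table~\ref{tab:opt}.
\For{frames $r=1,2,\dots$}
\State \textbf{(1) Sampling:} every slot makes its two probes at $z_r$.
\State \textbf{(2) Averaging:} with $W_{\ell,r}:=(1-\beta)(A_{\ell,r}-A'_{\ell,r-1})+\beta(A_{\ell,r}-h_{i(\ell),r-1})$, use Algorithm~\ref{alg:avg} to form
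\[
g_r=(1-\beta)g_{r-1}+\frac1N\sum_\ell\big(M_{\ell,r}W_{\ell,r}+\beta h_{i(\ell),r-1}\big).
\]
\State \textbf{(3) Decision update:} $z_{r+1}=z_r-\eta g_r$.
\State \textbf{(4) Memory:} set $h_{i,r}=h_{i,r-1}$. If memory is on, each slot $\ell$ in turn copies entry $j_{\ell,r}$ of $A_{\ell,r}$ into $h_{i(\ell),r}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\caption{The four options. Here $\tau\ge\tau_0$, $\lambda:=m/(N\beta)$, and $c\in(0,1]$ is a small constant that depends only on $\mu$.}
\label{tab:opt}
\begin{tabular}{llllll}
\toprule
Option&Draws&Memory&$\beta$&$\eta$&Bound $\mathcal B$\\
\midrule
I&Shared&Off&$1$&$cb/(b+m)$&$(b+m)^2V$\\
II&Independent&Off&$1$&$cb/\tau$&$\tau^2V+mH/(n\tau)$\\
III&Independent&Off&$cb/\tau$&$c/\sqrt{1+\lambda}$&$b^2V+m\tau P/n+mH/(n\tau)$\\
IV (for $b\le m$)&Independent&On&$b/m$&$c/\sqrt{1+\lambda}$&$b^2V+m^2P/n$\\
\bottomrule
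\end{tabular}
\end{table}

\begin{remark}
Option I is random search \cite{ns} on the global loss, and Option II has the usual balance between drift and noise \cite{cdh}. The recursion for $g_r$ comes from SARAH and STORM \cite{sarah,storm}; a first-order online version appears in \cite{shi}. The coordinate memory is that of \cite{chiang,sega}. The additional difficulty here is that an increment involves a past loss, which can no longer be queried. The early probe supplies that value. The coin turns the change of the loss within a slot into zero-mean noise, which averages over the agents.
\end{remark}

\subsection{Dynamic Regret Analysis}

For later use, the analysis allows any frame length $F\ge4b$, with the $2b$ sampling rounds at a fixed position in the frame, before the averaging. Assume throughout that the losses are admissible and that $mv^2T\le V$.

Frame $r$ starts in round $t_r:=(r-1)F+1$, and there are $\bar r:=\lceil T/F\rceil$ frames. Set $\mathbf v_t=\mathbf p_t=0$ outside $0\le t<T$. Let $\nu_0:=\mathbf v_0$ and, for $r\ge1$,
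\[
\nu_r:=\sqrt m\,v+\sum_{t=t_r}^{t_{r+1}-1}\mathbf v_t,\qquad
\pi_r:=\sqrt m\,v+\sum_{t=t_{r-1}}^{t_{r+1}-1}\mathbf p_t .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sums}
S_\nu:=\sum_{r=0}^{\bar r}\nu_r^2\le5FV,\qquad S_\pi:=\sum_{r=1}^{\bar r}\pi_r^2\le10FP .
\end{equation}

Let $\bar A_r:=\frac1{2N}\sum_\ell(A_{\ell,r}+A'_{\ell,r})$. This is the average of $\nabla^vf_t(z_r)$ over the sampling rounds of frame $r$. The tracking error is $\delta_r:=z_r-x^\star_{t_r}$, and the estimation error is $\varepsilon_r:=g_r-\bar A_r$. Define
\begin{align*}
S_\delta&:=\sum_{r=1}^{\bar r}\E\|\delta_r\|^2,&
S_\varepsilon&:=\sum_{r=1}^{\bar r-1}\E\|\varepsilon_r\|^2,\\
S_z&:=\sum_{r=1}^{\bar r-1}\E\|z_r-z_{r-1}\|^2,&
S_h&:=\frac1N\sum_\ell\sum_{r=1}^{\bar r-1}\E\|A_{\ell,r}-h_{i(\ell),r-1}\|^2 .
\end{align*}
These sums are finite, because the draws take finitely many values.

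Let $\mathcal F_r$ be generated by the coordinates and coins with frame index at most $r$. The early probe of $j_{\ell,r}$ is not used before frame $r$. Thus $z_r$, $h_{i,r-1}$, $\bar A_r$ and the full vectors $A'_{\ell,r-1}$ are $\mathcal F_{r-1}$-measurable, while $j_{\ell,r}$ is independent of $\mathcal F_{r-1}$.

\begin{lemma}\label{lem:est}
In Options I and II, $\E[\varepsilon_r\mid\mathcal F_{r-1}]=0$. With numerical constants,
\[
S_\varepsilon\lesssim
\begin{cases}
\frac mb(S_\delta+S_\nu)&\text{in Option I},\\[2pt]
\frac mNS_h&\text{in Option II},\\[2pt]
\lambda(S_\pi+S_z+\beta^2S_h)&\text{in Options III and IV}.
\end{cases}
\]
\end{lemma}

\begin{proof}
In Options I and II, $g_r=\frac1N\sum_\ell M_{\ell,r}A_{\ell,r}$ has conditional mean $\bar A_r$. In Option II the $N$ terms are conditionally independent, and Lemma~\ref{lem:probe} gives the claim. In Option I, averaging first over the agents leaves $b$ conditionally independent terms of the form $M\nabla^vf_t(z_r)$. The claim follows from $\|\nabla^vf_t(z_r)\|\le\|\delta_r\|+\nu_r$.

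For Options III and IV, put
\[
\zeta_r:=\frac1N\sum_\ell(M_{\ell,r}-I)W_{\ell,r},\qquad d_r:=\frac1{2N}\sum_\ell(A_{\ell,r}-A'_{\ell,r}),
\]
with $d_0=\bar A_0=\varepsilon_0=0$. The averages of $A_{\ell,r}$ and $A'_{\ell,r}$ over the slots are $\bar A_r+d_r$ and $\bar A_r-d_r$. Substitution in the update of $g_r$ yields
\begin{equation}\label{eq:err}
\varepsilon_r=(1-\beta)\varepsilon_{r-1}+\zeta_r+d_r+(1-\beta)d_{r-1}.
\end{equation}
Given $\mathcal F_{r-1}$, the differences $A_{\ell,r}-A'_{\ell,r}$ are fixed vectors of norm at most $\pi_r$, multiplied by independent fair signs. Hence $(d_r)$ is a martingale difference sequence with $\E\|d_r\|^2\le\pi_r^2/N$.

Given $\mathcal F_{r-1}$ and the coins of frame $r$, the vectors $W_{\ell,r}$ are fixed and the matrices $M_{\ell,r}$ are independent. Hence $(\zeta_r)$ is also a martingale difference sequence, with $\E\|\zeta_r\|^2\le\frac m{N^2}\sum_\ell\E\|W_{\ell,r}\|^2$. Moreover,
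\[
\|A_{\ell,r}-A'_{\ell,r-1}\|\le\pi_r+\|z_r-z_{r-1}\|,
\]
where the case $r=1$ uses $\nabla f_{i,0}(0)=0$. Therefore $\sum_{r<\bar r}\E\|\zeta_r\|^2\lesssim\frac mN(S_\pi+S_z+\beta^2S_h)$.

For any martingale difference sequence $(y_r)$, orthogonality gives
\[
\sum_{r<\bar r}\E\Big\|\sum_{j\le r}(1-\beta)^{r-j}y_j\Big\|^2\le\frac1\beta\sum_{r<\bar r}\E\|y_r\|^2 .
\]
Unroll \eqref{eq:err} and apply this separately to its three inputs.
\end{proof}

\begin{lemma}\label{lem:opt}
If $c$ is sufficiently small in terms of $\mu$, then each option satisfies $F(S_\delta+S_\nu)\lesssim(F/b)^2\mathcal B$, with $\mathcal B$ as in Table~\ref{tab:opt}.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{th:up}
Let $1\le k\le m$ and $0<v\le\sqrt{V/(mT)}$. There is a choice of the option and of $\tau$, depending only on $m,n,b,V,P,H$, such that on every admissible sequence \textbf{LPT} satisfies
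\[
R_T=R_T^{\max}\lesssim\Big(D+\frac mk+\frac mn\Big)^2V+\Psi .
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
As in \cite{zhu}, each query pair consists of the current decision and one perturbation of it. The parameters $\beta$ and $\eta$ of Options I and IV do not depend on the budgets. Either option removes $H$ from \eqref{eq:linear}, and Option I also removes $P$.
\end{remark}

The tuning can be avoided by also querying points other than the current decision.

\begin{theorem}\label{th:ad}
For every $v>0$ and $1\le k\le m$, there is an algorithm that does not use $V$, $P$, $H$ or $T$ and has the following property. For all budgets with $mv^2T\le V$ and every admissible sequence,
\[
R_T^{\max}\lesssim\log^4(2m)\Big[\Big(D+\frac mk+\frac mn\Big)^2V+\Psi\Big].
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Lower Bounds}\label{sec:low}

This section shows that no entry of $\Psi$ can be improved.

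\subsection{Hard Instances}

For an integer $\tau\ge1$, let $\phi_t:=\max\{0,1-|t-\tau|/\tau\}$. Then $\phi_0=0$ and
\begin{equation}\label{eq:phi}
\sum_{t\ge0}(\phi_{t+1}-\phi_t)^2=\frac2\tau,\qquad\sum_{t\ge0}\phi_t^2\le\tau,\qquad\sum_{t=1}^\tau\phi_t^2\ge\frac\tau3 .
\end{equation}
Triangular profiles are a familiar device in lower bounds for tracking with noisy observations; see, e.g., \cite{kho}. For hidden vectors $u_1,\dots,u_n$ with mean $\bar u$, consider
\begin{equation}\label{eq:hard}
f_{i,t}(x)=\tfrac12\|x\|^2-\phi_t\langle u_i,x\rangle,\qquad x_t^\star=\phi_t\bar u .
\end{equation}
A function value is an exact linear measurement of one $u_i$. We take $u_i=\theta+\xi_i$, with a common part $\theta$ and independent individual parts $\xi_i$. Both parts are multiplied by the same $\phi_t$, so comparing different rounds does not separate them. The individual parts then act as noise, although the observations are exact.

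Since $\mathbf p_t$ is a maximum over the agents, we use bounded priors. Let $\rho_a$ be the probability density on $\R^m$ proportional to $\max\{0,1-\|x\|^2/a^2\}^2$.

\begin{lemma}\label{lem:mean}
Let $1\le q\le m/480$, $a>0$ and $s^2=2nqa^2/m$. Draw $\theta\sim\rho_a$ and $\xi_1,\dots,\xi_n\sim\rho_s$ independently, and put $u_i=\theta+\xi_i$. Let $\bar\xi$ be the mean of the $\xi_i$, and let $\mathcal A$ be the event $\|\bar\xi\|\le a$. If $w$ is computed from adaptive linear measurements, at most $q$ of each $u_i$, then
\[
\E\big[\mathbf 1_{\mathcal A}\|w-\bar u\|^2\big]\ge a^2/80 .
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The proof follows the van Trees method \cite{gl}, with a bound on the trace of the Fisher information, as is done for communication constraints in \cite{bho}.

\subsection{Minimax Dynamic Regret}

Let $\bar D$ be the largest distance between two sets that each contain at least $n/4$ agents. Then $1\le\bar D\le D$, and $\bar D$ has the order of $D$ on paths, rings and square grids.

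\begin{theorem}\label{th:low}
Let $T\ge\max\{m,D\}$. There is a numerical constant $c_0>0$ such that the following statements hold for every randomized algorithm with unlimited messages. The suprema are over admissible sequences.
\begin{enumerate}
\item[(i)] $\sup R_T\ge c_0\big[(1+m/n)^2V+\Psi\big]$. This holds on the quadratics \eqref{eq:hard}, even if every observation is immediately available to all agents.
\item[(ii)] If $\mu\le1/4$, then $\sup R_T^{\max}\ge c_0D^2V$ and $\sup R_T\ge c_0\bar D^2V$. This holds even for $H=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Theorems~\ref{th:up} and \ref{th:low} together give the main result.

\begin{corollary}\label{cor}
Let $\mu\le1/4$, $T\ge\max\{m,D\}$ and $\min\{m,n\}\le k\le m$. On every connected graph, and for all $0<V\le P$ and $H\ge0$,
\[
\inf_{\text{algorithms}}\ \sup_{\text{admissible losses}}R_T^{\max}\ \asymp\ \Big(D+\frac mn\Big)^2V+\Psi .
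\]
The same holds for $R_T$ whenever $D\lesssim\bar D+m/n$.
\end{corollary}

\begin{remark}
All four entries of \eqref{eq:Psi} occur. If $V\le P\le nV$, direct comparison gives
\[
\Psi=\begin{cases}
V^{1/3}(mH/n)^{2/3},&H\le m^2P^3/(nV)^2,\\
(m/n)\sqrt{PH},&m^2P^3/(nV)^2\le H\le m^2P,\\
m^2P/n,&H\ge m^2P .
\end{cases}
\]
If $P\ge nV$, then $\Psi=V^{1/3}(mH/n)^{2/3}$ for $H\le m^2nV$, and $\Psi=m^2V$ for larger $H$. Thus the exponent of $H$ is $2/3$, $1/2$ or $0$, whereas it is $1$ in \eqref{eq:linear}.
\end{remark}

\begin{remark}
The corollary quantifies the benefit of cooperation. Suppose that $m\ge nD$. Without heterogeneity, the minimax regret has order $m^2V/n^2$. With unrestricted heterogeneity and $P=V$, it has order $m^2V/n$. If $P$ is unrestricted as well, it has order $m^2V$, and additional agents do not help.
\end{remark}

\begin{remark}
The lower bound also restricts the coefficients of any bound of the form \eqref{eq:linear}. For $m/n\le\tau\le m$, the budgets $V=\tau^{-2}$, $P=n/(m\tau)$ and $H=n\tau/m$ give $\Psi=1$. If \eqref{eq:linear} is valid for all budgets and some $T\ge\max\{m,D\}$, it follows that
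\[
\frac{C_V}{\tau^2}+\frac{nC_P}{m\tau}+\frac{n\tau C_H}{m}\ge c_0\qquad\text{for all }\tau\in[m/n,m].
\]
In particular, $C_H=0$ forces $C_V+nC_P\ge c_0m^2$. Options I and IV attain the two extremes, up to the communication term $b^2V$.
\end{remark}

\section{Conclusions}\label{sec:con}

For a fixed condition number, we have determined the joint dependence of the minimax dynamic regret on drift, gradient variation, heterogeneity, dimension, network size and diameter, under the conditions of Corollary~\ref{cor}. Several questions remain. We have not optimized the dependence on $\mu$. The upper bounds use sparse real-valued messages, so they do not cover every compressor allowed in \cite{zhu}, and we do not claim that the term $m/k$ is necessary. For the network average, the two bounds need not match when $D$ is much larger than both $\bar D$ and $m/n$. It is also open whether unknown budgets must cost a logarithmic factor.

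\section*{Appendix}

\Head{Basic Lemmas}

We use three standard facts, valid for $\gamma,\eta\in(0,1]$.
\begin{enumerate}
\item[(F1)] $((1-\gamma)x+y)^2\le(1-\gamma)x^2+y^2/\gamma$, by convexity of the square.
\item[(F2)] If nonnegative numbers satisfy $x_{r+1}\le(1-\gamma)x_r+y_r$, then $\sum_{r\le J}x_r\le(x_1+\sum_{r<J}y_r)/\gamma$.
\item[(F3)] If $f$ is $\mu$-strongly convex and $1$-smooth, then $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz.
\end{enumerate}

\begin{lemma}\label{lem:sphere}
Let $o_1,\dots,o_n$ be independent and uniform on the unit sphere of $\R^m$. At each step an index $i$ and a vector $w$ are chosen from the earlier answers, and $\langle w,o_i\rangle$ is revealed. Suppose that each index is used at most $m/2$ times.
\begin{enumerate}
\item[(a)] A step with index $i$ changes the conditional mean of $o_i$ only. The change has conditional mean square at most $2/m$.
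\item[(b)] Every estimate of $o_i$ from the answers has mean squared error at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_i$ be the orthogonal projector onto the span of the vectors used so far with index $i$. We claim that, given the answers, the vectors $Q_io_i$ are known and the residuals $o_i-Q_io_i$ are independent. Each residual is uniform on a centered sphere in $\ker Q_i$, with a known radius $\varrho_i\le1$. Write $d_i:=\dim\ker Q_i\ge m/2$.

The claim holds initially. A query in the range of $Q_i$ reveals nothing. Any other query is equivalent to revealing the coordinate of residual $i$ along one unit vector of $\ker Q_i$. A uniform point on a sphere, conditioned on one coordinate, is uniform on the corresponding slice. The other residuals are unaffected, so the claim follows by induction.

The conditional mean of $o_i$ is therefore $Q_io_i$. The revealed coordinate has mean square $\varrho_i^2/d_i\le2/m$, which proves (a). It also follows that $\varrho_i^2/d_i$ is a martingale with initial value $1/m$. Hence $\E\varrho_i^2\ge1/2$, which proves (b).
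\end{proof}

\Head{Auxiliary Results}

The constants in the next two lemmas do not depend on $c$.

\begin{lemma}\label{lem:desc}
In all options,
\[
S_z\lesssim\eta^2(S_\delta+S_\nu+S_\varepsilon),\qquad S_\delta\lesssim\eta^{-2}S_\nu+S_\varepsilon .
\]
In Options I and II, moreover, $S_\delta\lesssim\eta^{-2}S_\nu+\eta S_\varepsilon$.
\end{lemma}

\begin{proof}
Let $\hat f_r$ be the average of $f_t$ over the sampling rounds of frame $r$. Since $\|\nabla f_t(x^\star_{t_r})\|\le\|x^\star_{t_r}-x_t^\star\|$, Lemma~\ref{lem:probe} gives
\[
\big\|\bar A_r-\big(\nabla\hat f_r(z_r)-\nabla\hat f_r(x_{t_r}^\star)\big)\big\|\le\nu_r .
\]
Thus $\|g_r\|\le\|\delta_r\|+\nu_r+\|\varepsilon_r\|$, which bounds $S_z$. By (F3) and $\|x^\star_{t_{r+1}}-x^\star_{t_r}\|\le\nu_r$,
\begin{equation}\label{eq:contr}
\|z_r-\eta\bar A_r-x^\star_{t_{r+1}}\|\le(1-\eta\mu)\|\delta_r\|+2\nu_r .
\end{equation}
The vector on the left equals $\delta_{r+1}+\eta\varepsilon_r$. Hence (F1) gives
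\[
\|\delta_{r+1}\|^2\le(1-\eta\mu)\|\delta_r\|^2+\frac{(2\nu_r+\eta\|\varepsilon_r\|)^2}{\eta\mu}.
\]
The vector in \eqref{eq:contr} is $\mathcal F_{r-1}$-measurable. In Options I and II, $\varepsilon_r$ has conditional mean zero, so
\[
\E\|\delta_{r+1}\|^2\le(1-\eta\mu)\E\|\delta_r\|^2+\frac{4\nu_r^2}{\eta\mu}+\eta^2\E\|\varepsilon_r\|^2 .
\]
Apply (F2) to both recursions, using $\|\delta_1\|=\nu_0$.
\end{proof}

\begin{lemma}\label{lem:mem}
If memory is off, then $S_h\lesssim S_\delta+S_\nu+H/b$. In Option IV, $S_h\lesssim\beta^{-2}(S_\pi+S_z)$.
\end{lemma}

\begin{proof}
If memory is off, then $h_{i,r}=0$. For a round $t$ of frame $r$,
\[
\|\nabla^vf_{i,t}(z_r)\|\le\|\nabla f_{i,t}(x_t^\star)\|+\|\delta_r\|+\nu_r .
\]
Each pair $(i,t)$ belongs to at most one slot. Squaring, summing and dividing by $N=nb$ gives the first claim.

For Option IV, fix $i$. Put $G_r:=\nabla f_{i,t_r}(z_r)$ and $w_r:=\E\|h_{i,r-1}-G_r\|^2$. For each slot $\ell$ of agent $i$,
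\[
\|A_{\ell,r}-G_r\|\le\pi_r,\qquad\|G_{r+1}-G_r\|\le\pi_{r+1}+\|z_{r+1}-z_r\|,\qquad w_1\le\pi_1^2 .
\]
Condition on $\mathcal F_{r-1}$ and the coins of frame $r$. A given memory entry is left unchanged with probability $(1-1/m)^b\le1-\beta/2$. Each of the $b$ copied entries differs from the corresponding entry of $G_r$ by a mean square of at most $\pi_r^2/m$. Therefore
\[
\E\|h_{i,r}-G_r\|^2\le(1-\beta/2)w_r+\beta\pi_r^2 .
\]
Young's inequality with parameter $\beta/4$ now yields
\[
w_{r+1}\le(1-\beta/4)w_r+2\pi_r^2+\frac5\beta\,\E\big(\pi_{r+1}+\|z_{r+1}-z_r\|\big)^2 .
\]
By (F2), $\sum_{r<\bar r}w_r\lesssim\beta^{-2}(S_\pi+S_z)$. Finally, $\E\|A_{\ell,r}-h_{i,r-1}\|^2\le2w_r+2\pi_r^2$.
\end{proof}

\Head{Proof of Lemma \ref{lem:opt}}

We combine Lemmas~\ref{lem:est}, \ref{lem:desc} and \ref{lem:mem}. Below, $C$ denotes constants that depend on $\mu$ but not on $c$.

\emph{Option I.} Since $\eta m/b\le c$, we have $S_\delta\le C\eta^{-2}S_\nu+Cc(S_\delta+S_\nu)$. For small $c$, this gives $S_\delta\lesssim(b+m)^2S_\nu/b^2$.

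\emph{Option II.} Since $\eta m/N=cm/(n\tau)\le c$,
\[
S_\delta\le C\eta^{-2}S_\nu+Cc(S_\delta+S_\nu)+C\frac{mH}{n\tau b}.
\]
For small $c$, this gives $S_\delta\lesssim\tau^2S_\nu/b^2+mH/(n\tau b)$.

\emph{Option III.} Here $\lambda\eta^2\le c^2\le c$ and $\lambda\beta^2=cm/(n\tau)\le c$. Hence
\[
S_\varepsilon\le C\lambda S_\pi+Cc(S_\delta+S_\nu+S_\varepsilon)+C\frac{mH}{n\tau b}.
\]
Insert $S_\delta\le C\eta^{-2}S_\nu+CS_\varepsilon$ on the right. For small $c$, the terms in $S_\varepsilon$ can be absorbed on the left, and we obtain
\begin{equation}\label{eq:III}
S_\delta\lesssim(1+\lambda)S_\nu+\lambda S_\pi+\frac{mH}{n\tau b},\qquad\lambda=\frac{m\tau}{cnb^2}.
\end{equation}

\emph{Option IV.} Here $S_\varepsilon\le C\lambda(S_\pi+S_z)\le C\lambda S_\pi+Cc(S_\delta+S_\nu+S_\varepsilon)$. The same absorption gives the inequality in \eqref{eq:III} without its last term, now with $\lambda=m^2/(nb^2)$.

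In each case, add $S_\nu$, multiply by $F$, and use \eqref{eq:sums}, $V\le P$ and $F\ge b$. \qed

\Head{Proof of Theorem \ref{th:up}}

For a round $t$ of frame $r$, smoothness gives $f_t(z_r)-f_t(x_t^\star)\le\|\delta_r\|^2+\nu_r^2$. With $F=4b$, Lemma~\ref{lem:opt} yields $R_T^{\max}\lesssim\mathcal B$. Since $\tau_0\asymp D+m/k+m/n$, it suffices to obtain $\mathcal B\lesssim\tau_0^2V+\Psi$.

If $b>m$, Option I has $\mathcal B\le4\tau_0^2V$. Otherwise, choose according to the smallest entry of \eqref{eq:Psi}.
\begin{itemize}
\item For the first entry use Option I, and for the fourth use Option IV.
\item For the second entry use Option II with $\tau=\max\{\tau_0,(mH/(nV))^{1/3}\}$. Then $\mathcal B\le\tau_0^2V+2\Psi$.
\item For the third entry, if $\sqrt{H/P}\ge\tau_0$, use Option III with $\tau=\sqrt{H/P}$. Then $\mathcal B=b^2V+2\Psi$. If $\sqrt{H/P}<\tau_0$, use Option II with $\tau=\tau_0$, for which $mH/(n\tau_0)\le\Psi$. \qed
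\end{itemize}

\Head{Proof of Theorem \ref{th:ad}}

In the preceding proof, $\tau\le\max\{\tau_0,m\}$. Indeed, if $(mH/(nV))^{1/3}>m$, the second entry of \eqref{eq:Psi} exceeds the first. If $\sqrt{H/P}>m$, the third exceeds the fourth. Changing $\tau$ by a factor of at most $2$ changes $\mathcal B$ by a factor of at most $4$.

Run Option I, Option IV if $b\le m$, and Options II and III for every $\tau=2^j\tau_0$ with integer $0\le j\le\log_2m$. There are $K\le2\log_2m+4$ copies, and one of them has $\mathcal B\lesssim\tau_0^2V+\Psi$.

In each frame, give every copy its own $2b$ sampling rounds. For every pair of copies $e,e'$, add one round $t$ in which all agents evaluate their losses at $z_r^e$ and $z_r^{e'}$. Algorithm~\ref{alg:avg} then tells everyone which point has the smaller value of $f_t$. That copy wins the comparison, with ties broken by index. All sampling and averaging fits into a frame of length $F=6bK^2$.

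If $e$ beats $e'$ in round $t$, strong convexity and smoothness give $\|z_r^e-x_t^\star\|\le\mu^{-1/2}\|z_r^{e'}-x_t^\star\|$. Thus $\|\delta_r^e\|\lesssim\|\delta_r^{e'}\|+\nu_r$. As in selection with imprecise comparisons \cite{afhn}, choose a copy $e^*$ with the most wins. If $e$ beats $e^*$, then some copy beaten by $e^*$ beats $e$, since otherwise $e$ would have more wins. Consequently,
\[
\|\delta_r^{e^*}\|\lesssim\min_e\|\delta_r^e\|+\nu_r .
\]
All agents play $z_r^{e^*}$ during frame $r+1$, and $0$ during frame $1$. A round of frame $r+1$ then costs at most a constant times $\min_e\|\delta_r^e\|^2+\nu_r^2+\nu_{r+1}^2$, and a round of frame $1$ costs at most $\nu_0^2+\nu_1^2$. Hence $R_T^{\max}\lesssim F(S_\delta+S_\nu)$ for every copy. Lemma~\ref{lem:opt} with $(F/b)^2=36K^4$ finishes the proof. \qed

\Head{Proof of Lemma \ref{lem:mean}}

By conditioning on its seed, we may assume that the procedure is deterministic.

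\textbf{Step 1: The prior.} If $x\sim\rho_a$, then $Y=\|x\|^2/a^2$ has the $\mathrm{Beta}(m/2,3)$ distribution. Therefore
\begin{equation}\label{eq:fisher}
\E\|\nabla\log\rho_a(x)\|^2=\frac{16}{a^2}\,\E\frac{Y}{(1-Y)^2}=\frac{2m(m+4)}{a^2}\le\frac{10m^2}{a^2}.
\end{equation}
The joint density of $\theta$ and $u=(u_1,\dots,u_n)$ is $\varpi(\theta,u)=\rho_a(\theta)\prod_i\rho_s(u_i-\theta)$. It is continuously differentiable and compactly supported, and its gradient vanishes wherever $\varpi=0$. Its score is
\[
\Gamma:=\nabla_\theta\log\varpi=\nabla\log\rho_a(\theta)+\sum_i\gamma_io_i,\qquad o_i:=\frac{\xi_i}{\|\xi_i\|},\quad\gamma_i:=\|\nabla\log\rho_s(\xi_i)\| .
\]
Each $\gamma_i$ is a function of $\|\xi_i\|$. Let $\hat\theta$ be the projection of $w$ onto the centered ball of radius $a$. It is a bounded function of $u$ alone. Integration by parts in $\theta$, with $u$ fixed, gives
\begin{equation}\label{eq:parts}
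\E\langle\hat\theta-\theta,\Gamma\rangle=m .
\end{equation}

\textbf{Step 2: The observed part of the score.} Let $\mathcal H_l$ be generated by $\theta$, all the radii $\|\xi_i\|$, and the first $l$ answers. Let $\mathcal H$ be the last of these $\sigma$-fields. Given $\mathcal H_0$, the $o_i$ are independent and uniform on the sphere, and a linear measurement of $u_i$ is equivalent to one of $o_i$.

The martingale $\E[\Gamma\mid\mathcal H_l]$ starts at $\nabla\log\rho_a(\theta)$. By Lemma~\ref{lem:sphere}(a), a measurement of $u_i$ changes it by a vector of conditional mean square at most $2\gamma_i^2/m$. Orthogonality of the increments and \eqref{eq:fisher} give
\[
\E\big\|\E[\Gamma\mid\mathcal H]\big\|^2\le\frac{10m^2}{a^2}+nq\cdot\frac2m\cdot\frac{10m^2}{s^2}=\frac{20m^2}{a^2}.
\]
Since $\hat\theta-\theta$ is $\mathcal H$-measurable, we may replace $\Gamma$ by $\E[\Gamma\mid\mathcal H]$ in \eqref{eq:parts}. The Cauchy--Schwarz inequality then yields $\E\|\hat\theta-\theta\|^2\ge a^2/20$.

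\textbf{Step 3: From $\theta$ to $\bar u$.} We have $\bar u=\theta+\bar\xi$ and $\E\|\bar\xi\|^2\le s^2/n\le a^2/240$. Also, $\|\hat\theta-\theta\|\le\min\{2a,\|w-\theta\|\}$. By Markov's inequality,
\[
\frac{a^2}{20}\le2\E\big[\mathbf 1_{\mathcal A}\|w-\bar u\|^2\big]+2\E\|\bar\xi\|^2+4a^2\Pr(\mathcal A^c)\le2\E\big[\mathbf 1_{\mathcal A}\|w-\bar u\|^2\big]+\frac{a^2}{40}.
\]
Rearranging proves the lemma. \qed

\Head{Proof of Theorem \ref{th:low}}

Each step bounds the regret averaged over a distribution of instances that does not depend on the algorithm. We may therefore fix the seed. In every step, $\tau\le\max\{m,D\}\le T$.

\textbf{Step 1: The term $(1+m/n)^2V$.} Take $\tau=\lceil m/(4n)\rceil\ge(1+m/n)/5$ and $a^2=\tau V/2$. In \eqref{eq:hard}, let every $u_i$ equal $ao$, where $o$ is uniform on the unit sphere. By \eqref{eq:phi} and $V\le P$, the instance is admissible, with zero heterogeneity.

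Before a decision in a round $t\le\tau$, the network has made at most $2n(\tau-1)\le m/2$ measurements of $o$. Lemma~\ref{lem:sphere}(b), applied to this single vector, gives $\E\|\bar x_t-x_t^\star\|^2\ge a^2\phi_t^2/2$. The average regret is thus at least $\tau a^2/12=\tau^2V/24$.

\textbf{Step 2: One time scale.} For $\tau>0$, define
\[
\psi(\tau):=\min\Big\{\tau^2V,\ \frac{m\tau P}{n},\ \frac{mH}{n\tau}\Big\}.
\]
If $H=0$, then $\Psi=0$ and Step 1 proves (i). So assume $H>0$.

Let $\tau$ be an integer with $1\le\tau\le m/960$. Draw the $u_i$ in \eqref{eq:hard} as in Lemma~\ref{lem:mean}, with $q=2\tau$ and $a^2=\psi(\tau)/(32\tau)$. Then $s^2=4n\tau a^2/m$. On the event $\mathcal A$ we have $\|\bar u\|\le2a$, and always $\|u_i\|\le a+s$ and $\frac1n\sum_i\|u_i-\bar u\|^2\le s^2$. By \eqref{eq:phi}, on $\mathcal A$,
\[
\sum_t\mathbf v_t^2\le\frac{8a^2}\tau\le V,\qquad
\sum_t\mathbf p_t^2\le\frac{8\max\{a^2,s^2\}}\tau\le\max\Big\{V,\frac{n\psi(\tau)}{m\tau}\Big\}\le P,\qquad
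\sum_t\bar\sigma_t^2\le\tau s^2=\frac{n\tau\psi(\tau)}{8m}\le H .
\]
Thus the instance is admissible on $\mathcal A$. For $1\le t\le\tau$, apply Lemma~\ref{lem:mean} to $w=\bar x_t/\phi_t$. This gives
\begin{equation}\label{eq:scale}
\sup R_T\ge\frac12\sum_{t=1}^\tau\phi_t^2\,\frac{a^2}{80}\ge\frac{\psi(\tau)}{15360}.
\end{equation}

\textbf{Step 3: The choice of the time scale.} Let
\[
\tau_*:=\max\Big\{\sqrt{\Psi/V},\ \frac{n\Psi}{mP}\Big\}.
\]
The first and fourth entries of \eqref{eq:Psi} give $\tau_*\le m$. The second and third give $\tau_*\Psi\le mH/n$. Hence $\psi(\tau_*)\ge\Psi$.

If $\tau_*<960$, then $\Psi\le960^2V$, and Step 1 suffices. Otherwise take $\tau=\lfloor\tau_*/960\rfloor$. Then $\tau_*/1920\le\tau\le\tau_*$, so $\psi(\tau)\ge\Psi/1920^2$. Step 1 and \eqref{eq:scale} now prove (i).

\textbf{Step 4: Delay at one agent.} We place the information far from the agent that needs it, as in \cite{scaman}. For a given $\tau$, put $a^2=\tau V/2$ and $y_t=a\phi_t\mathbf e_1$. Define three types of local loss:
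\[
f_t^{+}(x)=\tfrac12\|x-y_t\|^2,\qquad f_t^{-}(x)=\tfrac12\|x+y_t\|^2,\qquad f_t^{0}(x)=\tfrac12\operatorname{dist}(x,[-y_t,y_t])^2 .
\]
They are convex and $1$-smooth, and their gradients change by at most $a|\phi_{t+1}-\phi_t|$ per round. Fix a sign $\varsigma$. Suppose that at least $n/4$ agents have type $\varsigma$ and the others have type $0$. Then $f_t$ is $\frac14$-strongly convex, and every local loss is minimized at $x_t^\star=\varsigma y_t$. The instance is therefore admissible with zero heterogeneity, and
\begin{equation}\label{eq:growth}
f_t(x)-f_t(x_t^\star)\ge\tfrac18\|x-x_t^\star\|^2 .
\end{equation}

Take $\tau=\lceil D/2\rceil$ and two agents at distance $D$. Every agent is at distance at least $\tau$ from one of them. Hence one of the two, say $i_0$, has at least $n/2$ agents at distance at least $\tau$. Give these agents a common uniformly random sign, and give the others type $0$. For $t\le\tau$, the decision $x_{i_0,t}$ does not depend on the sign, so its mean squared error is at least $a^2\phi_t^2$. By \eqref{eq:phi} and \eqref{eq:growth}, $\sup R_T^{\max}\ge\tau a^2/24=\tau^2V/48$.

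\textbf{Step 5: Delay at the network average.} Informed agents can move $\bar x_t$ by themselves, so this case needs a separate argument. Take two sets of at least $n/4$ agents at distance $\bar D$, and let $\tau=\lceil\bar D/2\rceil$. Give the sets types $\varsigma_1$ and $\varsigma_2$, and give all other agents type $0$. We use the six admissible pairs $(\varsigma,0)$, $(0,\varsigma)$ and $(\varsigma,\varsigma)$, where $\varsigma=\pm$.

No agent is within distance $\tau-1$ of both sets. For $t\le\tau$, the average therefore has the form $\bar x_t=X_t(\varsigma_1)+X'_t(\varsigma_2)$. Writing $\Delta_t(\varsigma_1,\varsigma_2):=\bar x_t-x_t^\star$, we obtain
\[
\Delta_t(\varsigma,0)+\Delta_t(0,\varsigma)-\Delta_t(\varsigma,\varsigma)=X_t(0)+X_t'(0)-\varsigma y_t .
\]
Subtract the identities for the two signs. The six errors have norms that sum to at least $2a\phi_t$, so their mean square is at least $a^2\phi_t^2/9$. By \eqref{eq:phi} and \eqref{eq:growth}, $\sup R_T\ge\tau a^2/216=\tau^2V/432$. This proves (ii). \qed

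\end{document}
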